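\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[left=1in,right=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\RR}{\mathcal R}
\newcommand{\LL}{\mathcal L}
\newcommand{\swc}{s_{\mathrm{wc}}}
\let\epsilon=\varepsilon

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{On the robust control of kinetic epidemic models:\\
a sharp selectivity threshold for unknown mean-preserving contact dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

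\begin{abstract}
In kinetic epidemic models, non-pharmaceutical interventions act as a drift $S^2(x)(x_T-x)/\nu$ that steers the number $x$ of daily contacts towards a target $x_T$. We determine which continuous, positive selective functions $S$ can contain an SEIR epidemic when all that is known about the contact dynamics is that it conserves mass and mean in each compartment. For the contact function $\beta(xy)^\alpha$, $\alpha>0$, a low target and a small penalization $\nu$ guarantee containment if and only if $\liminf_{x\to\infty}S^2(x)/x^{\max\{\alpha,2\alpha-1\}}>0$. Otherwise, for every target and every penalization, the fraction that escapes infection can be arbitrarily small. For $\alpha=1$ the threshold is $S(x)=\sqrt x$, and for this control we find the worst case exactly. If $2\beta\nu x_T\le1$ and the initial means do not exceed $x_T$, the largest possible peak and final size are those of a homogeneous population with $x_T$ contacts. No moment closure is used. Finally, for $\alpha=1$ and $S(x)=x^{a/2}$ with $0\le a<1$, almost total infection already occurs in the Fokker--Planck model with inverse Gamma equilibria, for suitable tail exponents and fast relaxation.
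\end{abstract}

\tableofcontents

\section{Introduction}

The course of an epidemic depends on how social contacts are distributed, and especially on the tail of their distribution. Individuals with many contacts are both easier to infect and more infectious. For this reason heterogeneity raises the reproduction number, and a fat tail can remove the epidemic threshold altogether \cite{ML,PV}. The tail is also the part of the distribution that is hardest to measure. It is therefore important to know which interventions work whatever the tail may be.

Kinetic theory gives a precise form to this question. In \cite{DPTZ} a compartmental model is coupled with Fokker--Planck operators for the formation of contacts. In \cite{DTZ} an optimal control of the elementary interactions leads to a drift $S^2(x)(x_T-x)/\nu$, where $x_T$ is a target, $\nu$ is a penalization, and the selective function $S$ decides who is restricted most. Franceschi, Medaglia and Zanella \cite{FMZ} made the tail itself uncertain and asked for controls that are robust to this uncertainty. For $S\equiv1$ and $S=\sqrt x$ they estimated the variability of the stationary mean in the absence of an epidemic. They compared the two controls through a formal closure and through simulations, in which $\sqrt x$ performs better. Later works propose controls that make the equilibrium slim-tailed \cite{ZM}, numerical methods for high-dimensional uncertainties \cite{LMXZ}, and controls for a different kinetic model whose moments close exactly \cite{MMTZ}. To our knowledge, no bound on the controlled epidemic that is uniform over the contact dynamics has been proved, and it was not known for which $S$ such a bound exists.

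In this paper we characterize these functions. We allow every contact dynamics that conserves mass and mean in each compartment, with any relaxation time, any tail and any dependence on time. The contact function is $\beta(xy)^\alpha$ with $\alpha>0$, and $S$ is continuous and positive for $x>0$. The deciding condition is
\begin{equation}\label{eq:R}
\liminf_{x\to\infty}\frac{S^2(x)}{x^{p}}>0,\qquad p=\max\{\alpha,\,2\alpha-1\}.
\end{equation}
If \eqref{eq:R} holds, a low target and a small penalization keep the total number of cases below a fixed multiple of the initial one. If it fails, no target and no penalization can guarantee that a given positive fraction of the population is spared (Theorem \ref{thm:main}). For $\alpha=1$ the function $\sqrt x$ tested in \cite{FMZ} thus has the slowest growth that is robust. For the quadratic contact function considered in \cite{ZM}, the drift has to grow like $x^4$.

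Two further results complete this characterization. First, for $\alpha\le1$ and $S^2(x)=x^\alpha$ the worst case is explicit. If $\nu$ is below an explicit value and the initial means do not exceed $x_T$, the whole epidemic orbit lies below the Kermack--McKendrick orbit \cite{KM} of a population in which everybody has $x_T$ contacts (Corollary \ref{cor:exact}). Second, the failure of weaker controls is not caused by the size of our class of dynamics. For $\alpha=1$ every power below $\sqrt x$, including the uniform control, fails in the inverse Gamma model of \cite{FMZ}, for suitable tail exponents and fast relaxation (Theorem \ref{thm:FP}).

Homogeneous populations are known to maximize the final size when only the susceptibility varies \cite{Ball,Katriel}, and in related network models \cite{Miller}. This is false when contacts determine both susceptibility and infectivity \cite{ML}. Our comparison shows that a sufficiently selective control restores the extremal property. The idea that fat tails call for measures aimed at highly connected individuals comes from the study of static networks \cite{DB,PV2}. Here we identify how strong the selection must be when contacts evolve in an unknown way.

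Section \ref{sec:model} recalls the model and defines the worst-case epidemic. Section \ref{sec:robust} contains the uniform upper bounds, and Section \ref{sec:failure} shows how weakly selective controls fail. The two parts are combined in Section \ref{sec:main}.

\section{Kinetic epidemic models with unknown contact dynamics}\label{sec:model}

\subsection{The controlled model}

Let $f_J(x,t)$ be the distribution of the number of contacts $x\ge0$ in the compartment $J\in\{S,E,I,R\}$, the total mass being one. We write
\[
\av{\varphi}_J=\int\varphi(x)f_J(dx,t),\qquad \rho_J=\av{1}_J,\qquad M_J=\rho_Jm_J=\av{x}_J .
\]
The controlled model of \cite{FMZ} is
\begin{equation}\label{eq:kin}
\left\{
\begin{aligned}
\partial_tf_S&=-\theta x^\alpha f_S+\tfrac1\tau Q_S(f_S)+\tfrac1\nu\partial_x(hf_S),\\
\partial_tf_E&=\theta x^\alpha f_S-\zeta f_E+\tfrac1\tau Q_E(f_E)+\tfrac1\nu\partial_x(hf_E),\\
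\partial_tf_I&=\zeta f_E-\gamma f_I+\tfrac1\tau Q_I(f_I)+\tfrac1\nu\partial_x(hf_I),
\end{aligned}
\right.
\end{equation}
where
\[
\theta(t)=\beta\av{x^\alpha}_I,\qquad h(x)=S^2(x)(x-x_T).
\]
Removed agents do not affect the others, so we keep only $\rho_R'=\gamma\rho_I$. The constants $\alpha,\beta,\zeta,\gamma,\tau,\nu,x_T$ are positive. Throughout the paper $S$ is continuous on $[0,\infty)$ and positive on $(0,\infty)$.

The mass-preserving operators $Q_J$ describe the formation of contacts. The choice made in \cite{FMZ} is
\begin{equation}\label{eq:Q}
Q_J(f_J)=\frac{\mu}{2\delta}\partial_x\Big[x^{\frac{1-\delta}2}\Big(\Big(\frac x{m_J}\Big)^\delta-1\Big)f_J\Big]+\frac{\sigma^2}2\partial_x^2\big(x^{\frac{3-\delta}2}f_J\big),
\end{equation}
with no-flux boundary conditions and an uncertain $\delta\in[-1,1]$, the case $\delta=0$ being understood as a limit. For this operator
\begin{equation}\label{eq:xQ}
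\int xQ_J(f_J)\,dx=\frac\mu2\,m_J^{\frac{1-\delta}2}\av{g_\delta(x/m_J)}_J,\qquad g_\delta(y)=\frac{y^{\frac{1-\delta}2}-y^{\frac{1+\delta}2}}\delta .
\end{equation}
The mean is conserved for $\delta=\pm1$. With $\lambda=\mu/\sigma^2$, the equilibria are Gamma densities if $\delta=1$, and inverse Gamma densities with tail $x^{-2-\lambda}$ if $\delta=-1$.

\subsection{Balance laws and the worst-case epidemic}

Testing \eqref{eq:kin} against $1$ and $x$ gives
\begin{equation}\label{eq:bal}
\begin{aligned}
\rho_S'&=-\theta\av{x^\alpha}_S, & M_S'&=-\theta\av{x^{1+\alpha}}_S+\Pi_S,\\
\rho_E'&=\theta\av{x^\alpha}_S-\zeta\rho_E,\qquad & M_E'&=\theta\av{x^{1+\alpha}}_S-\zeta M_E+\Pi_E,\\
\rho_I'&=\zeta\rho_E-\gamma\rho_I, & M_I'&=\zeta M_E-\gamma M_I+\Pi_I,
\end{aligned}
\end{equation}
where $\Pi_J=\tau^{-1}\int xQ_J(f_J)\,dx-\nu^{-1}\av h_J$. This system is not closed, and we work with all of its solutions.

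\begin{definition}
An \emph{evolution} is a measurable family $(f_S,f_E,f_I)(t)$, $t\ge0$, of nonnegative measures on $[0,\infty)$, together with functions $\Pi_J(t)$, such that $\rho_J>0$ and $M_J$ are locally absolutely continuous and \eqref{eq:bal} holds a.e. All moments in \eqref{eq:bal} are required to be finite a.e., and all terms to be locally integrable. The evolution is \emph{conservative} if $\Pi_J=-\nu^{-1}\av h_J$ for $J=S,E,I$.
\end{definition}

Conservative evolutions include the solutions of \eqref{eq:kin}, with the stated integrability, for all operators that preserve mass and mean. These operators may depend on time, on the compartment and on random parameters. The macroscopic models obtained by an equilibrium closure, as in \cite{FMZ}, are included as well: there $f_J$ is a prescribed profile with mass $\rho_J$ and mean $m_J$.

Two facts hold for every evolution. First, $\rho_E,\rho_I\to0$ as $t\to\infty$. Indeed, $\rho_S$, $\rho_S+\rho_E$ and $\rho_S+\rho_E+\rho_I$ are nonincreasing, and $\rho_E,\rho_I$ are integrable. Second, the means satisfy
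\begin{equation}\label{eq:means}
\begin{aligned}
\rho_Sm_S'&=-\theta\big(\av{x^{1+\alpha}}_S-m_S\av{x^\alpha}_S\big)+\Pi_S,\\
\rho_Em_E'&=\theta\big(\av{x^{1+\alpha}}_S-m_E\av{x^\alpha}_S\big)+\Pi_E,\\
\rho_Im_I'&=\zeta\rho_E(m_E-m_I)+\Pi_I,
\end{aligned}
\end{equation}
where
\begin{equation}\label{eq:cov}
\av{x^{1+\alpha}}_S-m_S\av{x^\alpha}_S=\av{(x^\alpha-m_S^\alpha)(x-m_S)}_S\ge0 .
\end{equation}

We fix initial masses $\rho_S^0,\rho_E^0,\rho_I^0>0$ and set $i_0=\rho_E^0+\rho_I^0$ and $n_0=\rho_S^0+i_0\le1$. Of the initial means we know only an upper bound $\bar m\ge x_T$. The fraction of the population that is guaranteed to escape infection is
\[
\swc(\nu)=\inf\big\{\rho_S(\infty):\ \text{conservative evolutions with }\rho_J(0)=\rho_J^0,\ m_J(0)\le\bar m\big\}.
\]

Let $\delta_y$ denote the Dirac mass at $y$. The \emph{homogeneous evolution} $f_J=\rho_J\delta_{x_T}$ is conservative. It is the classical SEIR model with reproduction number $\RR(x_T)$, where
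\[
\RR(x)=\beta x^{2\alpha}/\gamma .
\]
It satisfies $\log(\rho_S^0/\rho_S(t))=\RR(x_T)(\rho_R(t)-\rho_R(0))$. For $R>0$, let $s(R)$ be the unique root in $(0,\rho_S^0)$ of the final size equation $\log(\rho_S^0/s)=R(n_0-s)$. It is continuous in $R$, and convexity gives, for $0<s\le\rho_S^0$,
\begin{equation}\label{eq:KM}
\log(\rho_S^0/s)\le R(n_0-s)\iff s\ge s(R).
\end{equation}
Since $\log(\rho_S^0/s)\ge\rho_S^0-s$, we also have
\begin{equation}\label{eq:sub}
n_0-s(R)\le\frac{i_0}{1-R}\qquad\text{if }R<1 .
\end{equation}

\section{Robust selective controls}\label{sec:robust}

\subsection{Comparison with the homogeneous population}

Heterogeneity is harmful because newly infected agents have more contacts than the average susceptible. When $S^2(x)$ is proportional to $x^\alpha$, the moment that measures this excess is the one on which the control acts. A large excess then forces the mean of the susceptibles below the target. The next theorem shows that the second effect outweighs the first.

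\begin{theorem}[Comparison of orbits]\label{thm:comp}
Let $0<\alpha\le1$, $x_*>0$ and $k\ge\kappa\ge2\beta x_*^{2\alpha}$. Consider an evolution such that, for $J=S,E,I$ and a.e.\ $t$,
\begin{equation}\label{eq:H}
\Pi_J\le-\Big\langle\big[k+\kappa\big((x/x_*)^\alpha-1\big)\big](x-x_*)\Big\rangle_J .
\end{equation}
Set $w_0=\max_J(m_J(0)/x_*-1)_+$. Then, for all $T\ge0$,
\begin{equation}\label{eq:comp}
\log\frac{\rho_S^0}{\rho_S(T)}\le\RR(x_*)\big(\rho_R(T)-\rho_R(0)\big)+\frac{4\beta x_*^{2\alpha}}k\,w_0e^{2w_0}\,i_0 .
\end{equation}
\end{theorem}

\begin{proof}
We rescale $x$ so that $x_*=1$. This replaces $\beta$ with $b=\beta x_*^{2\alpha}\le\kappa/2$ and leaves $k,\kappa$ unchanged. Define
\[
W_J=M_J-\rho_J,\qquad V_J=\av{(x^\alpha-1)(x-1)}_J\ge0,\qquad d_J=-\Pi_J-kW_J .
\]
Assumption \eqref{eq:H} says that $d_J\ge\kappa V_J$. With $D=\av{x^\alpha(x-1)}_S=V_S+W_S$ we have
\begin{equation}\label{eq:W}
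W_E'=\theta D-(\zeta+k)W_E-d_E,\qquad W_I'=\zeta W_E-(\gamma+k)W_I-d_I .
\end{equation}
Let $w=m_S-1$. From \eqref{eq:means}, \eqref{eq:cov} and $\rho_S\le1$ we get
\begin{equation}\label{eq:w}
0\le\kappa V_S\le-w'-kw .
\end{equation}
In particular $we^{kt}$ is nonincreasing.

Set $U=\rho_I+\alpha W_I=(1-\alpha)\rho_I+\alpha M_I\ge0$. Since $\rho_E+\alpha W_E\ge0$ and $\alpha W_I\le U$,
\begin{equation}\label{eq:U}
-U'\le(\gamma+k)U+d_I .
\end{equation}
The inequality $x^\alpha\le1+\alpha(x-1)$ gives $\theta\le bU$ and $\av{x^\alpha}_S\le\rho_S(1+\alpha w)$. Hence
\begin{equation}\label{eq:log}
\log\frac{\rho_S^0}{\rho_S(T)}\le b\int_0^T\rho_I\,dt+\alpha b\int_0^T(W_I+Uw)\,dt .
\end{equation}
The first term on the right is the first term in \eqref{eq:comp}. It remains to bound the last integral by $4w_0e^{2w_0}i_0/k$.

\emph{Step 1: duality.} Let $y_E,y_I$ solve
\[
-y_I'=1-(\gamma+k)y_I,\qquad -y_E'=\zeta y_I-(\zeta+k)y_E,\qquad y_I(T)=y_E(T)=0 .
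\]
On $[0,T]$ the function $y_I$ is nonincreasing, and $y_E(t)=\int_t^T\zeta e^{-(\zeta+k)(t'-t)}y_I(t')\,dt'$. Moreover, $z=-y_E'+(\gamma+k)y_E$ solves $-z'=\zeta-(\zeta+k)z$ with $z(T)=0$. Therefore
\begin{equation}\label{eq:y}
0\le y_E\le y_I\le1/k,\qquad 0\le z\le1 .
\end{equation}
By \eqref{eq:W}, $(y_EW_E+y_IW_I)'=-W_I+y_E(\theta D-d_E)-y_Id_I$, so that
\begin{equation}\label{eq:dual}
\int_0^TW_I\,dt\le\frac{w_0i_0}k+\int_0^T(y_E\theta D-y_Id_I)\,dt .
\end{equation}
Choose $t_1\in[0,T]$ such that $w>0$ on $(0,t_1)$ and $w\le0$ on $(t_1,T)$.

\emph{Step 2: the mean is below the target.} On $(t_1,T)$ put $u=-w\in[0,1]$. There $D\le V_S$, and \eqref{eq:w} gives $\theta D\le\frac12U(u'+ku)$. We integrate by parts. The boundary terms are nonpositive, and \eqref{eq:U}, \eqref{eq:y} yield
\[
\int_{t_1}^Ty_E\theta D\,dt\le\frac12\int_{t_1}^Tu\big[(z+ky_E)U+y_Ed_I\big]dt\le\int_{t_1}^T(uU+y_Id_I)\,dt .
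\]
Together with \eqref{eq:dual} this gives
\begin{equation}\label{eq:rest}
\int_0^T(W_I+Uw)\,dt\le\frac{w_0i_0}k+\int_0^{t_1}(y_E\theta D+Uw)\,dt .
\end{equation}
If $t_1=0$ the proof is complete.

\emph{Step 3: the initial layer.} On $(0,t_1)$, \eqref{eq:w} and $k\ge\kappa$ imply
\[
0<w\le w_0e^{-kt},\qquad w\le-w'/k,\qquad 0\le D\le-w'/\kappa .
\]
Let $Y=\rho_E+\rho_I+\alpha(W_E+W_I)_+$. Then $U\le Y$ and $Y(0)\le i_0e^{w_0}$. By \eqref{eq:bal} and \eqref{eq:W},
\[
Y'\le\theta\big(\av{x^\alpha}_S+D\big)\le bY(1-2w'/\kappa)\le(b-w')Y .
\]
Thus $U\le i_0e^{2w_0+bt}$, and the last integral in \eqref{eq:rest} is at most
\[
\frac3{2k}\int_0^{t_1}U(-w')\,dt\le\frac{3i_0e^{2w_0}}{2k}\Big(w_0+b\int_0^{t_1}e^{bt}w\,dt\Big)\le\frac{3w_0e^{2w_0}i_0}k ,
\]
because $k\ge2b$.
\end{proof}

\begin{cor}[Exact worst case]\label{cor:exact}
Let $0<\alpha\le1$, let $S^2(x)/x^\alpha$ be nondecreasing, and assume $2\beta\nu x_T^{2\alpha}\le S^2(x_T)$. Then every conservative evolution with $m_J(0)\le x_T$, $J=S,E,I$, satisfies
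\begin{equation}\label{eq:orbit}
\rho_E(t)+\rho_I(t)\le n_0-\rho_S(t)-\frac1{\RR(x_T)}\log\frac{\rho_S^0}{\rho_S(t)},\qquad t\ge0,
\end{equation}
with equality for the homogeneous evolution. Among these evolutions, the homogeneous one maximizes both the peak of $\rho_E+\rho_I$ and the final size $n_0-\rho_S(\infty)$.
\end{cor}

\begin{proof}
Monotonicity gives $h(x)\ge S^2(x_T)(x/x_T)^\alpha(x-x_T)$. So \eqref{eq:H} holds with $x_*=x_T$ and $k=\kappa=S^2(x_T)/\nu$. As $w_0=0$, \eqref{eq:comp} is \eqref{eq:orbit}. By \eqref{eq:KM}, $\rho_S$ stays in $[s(\RR(x_T)),\rho_S^0]$, which is the closure of the range of $\rho_S$ in the homogeneous evolution. Both extremal properties follow.
\end{proof}

For $\alpha=1$ and $S=\sqrt x$ the condition reads $2\beta\nu x_T\le1$. It involves neither $\tau$ nor any parameter of the contact dynamics. If $\nu$ is also small compared with $\tau/\mu$, the bound covers the whole family \eqref{eq:Q}. This includes the values of $\delta$ for which the mean is not conserved and no closure is available \cite{LMXZ}.

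\begin{cor}\label{cor:delta}
Let $\alpha=1$, $S(x)=\sqrt x$ and
\[
\frac{x_T}\nu\ge2\beta x_T^2+\frac{2\mu}\tau\max\{1,x_T^{-1}\}.
\]
Then \eqref{eq:orbit} holds for every $\delta\in[-1,1]$ and every evolution with positive means and $m_J(0)\le x_T$ in which $\Pi_J$ is computed from \eqref{eq:xQ}.
\end{cor}

\begin{proof}
For $y=e^{2v}$ we have $g_\delta(y)+y-1=2e^v\big(\sinh v-\delta^{-1}\sinh(\delta v)\big)$. This is nonpositive for $y\le1$ and at most $y-1-\log y$ for $y\ge1$. Hence it is at most $\min\{y,(y-1)^2\}$, and
\[
\av{g_\delta(x/m_J)}_J\le\min\big\{\rho_J,\ m_J^{-2}\av{(x-x_T)^2}_J\big\}.
\]
If $m_J\ge x_T/2$ we use the second bound. Otherwise we use the first, together with $\rho_J\le4\av{(x/x_T-1)^2}_J$. In both cases
\[
\int xQ_J(f_J)\,dx\le2\mu\,x_T^{-\frac{1+\delta}2}\av{(x/x_T-1)(x-x_T)}_J .
\]
Theorem \ref{thm:comp} applies with $x_*=x_T$, $k=x_T/\nu$ and $\kappa=k-2\mu\tau^{-1}\max\{1,x_T^{-1}\}$.
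\end{proof}

\begin{remark}
These bounds hold for each realization of the uncertain parameters, so their law need not be known. As an example, take $\alpha=1$, $S=\sqrt x$ and the values $\beta\le0.0226$, $\gamma=0.1$ of the calibration in \cite{FMZ}. For $x_T=2$ and $\nu\le11$, Corollary \ref{cor:exact} and \eqref{eq:sub} show that a conservative evolution with initial means at most $2$ has final size below $11\,i_0$.
\end{remark}

\subsection{Superlinear contact functions}

For $\alpha>1$ the mass and the mean of $f_I$ no longer bound $\theta$, and the tails of $f_S$ and $f_I$ may be large at the same time. The control must then dominate the moment of order $2\alpha$, which exceeds the order $1+\alpha$ appearing in \eqref{eq:bal}.

\begin{proposition}\label{prop:super}
Let $\alpha>1$, and assume that $x^{2\alpha}\le x_*^{2\alpha}+Ah(x)$ on $[0,\infty)$ for some $x_*,A>0$. There are $C,\nu_0>0$, depending only on $\alpha,\beta,\zeta,\gamma,x_*,A,\bar m$, such that for $\nu\le\nu_0$ every conservative evolution with $m_J(0)\le\bar m$ satisfies
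\[
\log\frac{\rho_S^0}{\rho_S(T)}\le\big(\RR(x_*)+C\nu\big)\big(n_0-\rho_S(T)\big),\qquad T\ge0 .
\]
\end{proposition}

\begin{proof}
Put $b=\beta x_*^{2\alpha}$ and $k=x_*^{2\alpha-1}/(A\nu)$, and rescale so that $x_*=1$. We may assume that $\bar m\ge1$ after rescaling. We take $\nu$ so small that $k\ge\max\{1,2b(1+2\bar m)\}$. With $H_J=\av{x^{2\alpha}}_J$, the assumption gives
\[
e_J:=k\rho_J-\Pi_J\ge kH_J,\qquad M_J\le\rho_J+H_J\le\rho_J+e_J/k .
\]
By \eqref{eq:means} and \eqref{eq:cov}, $m_S'\le k(1-H_S/\rho_S)\le k(1-m_S^{2\alpha})$. Hence $u=\bar m-m_S$ lies in $[0,\bar m]$, and
\begin{equation}\label{eq:HS}
H_S\le H_S/\rho_S\le1+u'/k .
\end{equation}
All integrals below are over $[0,T]$. The number $c=n_0-\rho_S(T)$ bounds each of $i_0$, $\zeta\int\rho_E$ and $\rho_I(T)+\gamma\int\rho_I$.

Let $F=\theta\av{x^{1+\alpha}}_S$. By \eqref{eq:bal},
\begin{equation}\label{eq:X}
X:=M_E(T)+M_I(T)+\int(\gamma M_I+e_E+e_I)=M_E(0)+M_I(0)+\int F+k\int(\rho_E+\rho_I).
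\end{equation}
Since $x^{1+\alpha}y^\alpha\le x^{2\alpha}y+xy^{2\alpha}$, we have $F\le b(H_SM_I+M_SH_I)$. An integration by parts with $-M_I'\le\gamma M_I+e_I$ gives $\int M_Iu'\le\bar mX$. Using \eqref{eq:HS} we obtain
\[
\int F\le b\int\rho_I+\frac{b(1+2\bar m)}kX\le b\int\rho_I+\frac X2 .
\]
Now \eqref{eq:X} gives $X\le Ckc$, and so $\int M_E\le\int\rho_E+X/k\le Cc$. The equation for $M_I$ then yields
\[
k\int(H_I-\rho_I)\le-\int\Pi_I\le M_I(0)+\zeta\int M_E\le Cc .
\]
Another integration by parts gives $\int\rho_Iu'\le\bar mc$. Finally, $2x^\alpha y^\alpha\le x^{2\alpha}+y^{2\alpha}$ and \eqref{eq:HS} imply
\[
\log\frac{\rho_S^0}{\rho_S(T)}\le\frac b2\int\Big(H_I+\rho_I\frac{H_S}{\rho_S}\Big)\le b\int\rho_I+\frac{Cc}k\le\Big(\frac b\gamma+\frac Ck\Big)c .\qedhere
\]
\end{proof}

\section{Failure of weakly selective controls}\label{sec:failure}

When \eqref{eq:R} fails, a thin and distant part of the contact distribution can supply very many contacts to the exposed compartment while the control hardly reacts to it. We show that this keeps the epidemic going until almost no susceptibles are left.

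\subsection{A persistence lemma}

The following lemma is a barrier argument of the kind used for cooperative systems \cite{Smith}. The function $P_J$ stands for a modified version of $M_J$, and $\omega(K)$ bounds the rate at which the control reduces it when $P_J/\rho_J\le K$. No growth condition on $\omega$ is needed. We write $\hat\alpha=\min\{\alpha,1\}$.

\begin{lemma}\label{lem:pers}
Let $q>0$ and $\omega:[1,\infty)\to[0,\infty)$. There is $N\ge1$, depending only on $q,\omega,\alpha,\zeta,\gamma$, with the following property. Let $\rho_E,\rho_I,P_E,P_I$ be positive and locally absolutely continuous on $[t_0,\infty)$, and put $Z=\rho_I^{1-\hat\alpha}P_I^{\hat\alpha}$. Let $r\ge0$ be locally integrable, with
\begin{equation}\label{eq:r}
\int_{t_1}^{t_2}r\,dt\ge N(t_2-t_1)-1\qquad\text{for }t_0\le t_1\le t_2 .
\end{equation}
Assume that, a.e.\ and for every $K\in[1,N]$,
\begin{align*}
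\rho_E'&\ge qZ-\zeta\rho_E, & P_E'&\ge rZ-(\zeta+\omega(K))P_E\quad\text{where }P_E\le K\rho_E,\\
\rho_I'&=\zeta\rho_E-\gamma\rho_I, & P_I'&\ge\zeta P_E-(\gamma+\omega(K))P_I\quad\text{where }P_I\le K\rho_I .
\end{align*}
Then $\inf_{t\ge t_0}\rho_I(t)>0$.
\end{lemma}

\begin{proof}
Put $c=\zeta/(2\gamma)$. Choose $K_1\ge1$ such that $z=cK_1^{\hat\alpha}$ satisfies $qz\ge2\zeta$. Then choose $K_2>\max\{z,K_1\}$ and $N\ge2K_2$, in this order, such that
\[
\zeta K_2\ge2cK_1(\gamma+\omega(2K_1)),\qquad Nz\ge2K_2(\zeta+\omega(2K_2)).
\]
Assign to $\rho_E,\rho_I,P_I,P_E$ the thresholds $\epsilon,\ \epsilon c,\ \epsilon cK_1,\ \epsilon K_2$. Here $\epsilon>0$ is so small that each function exceeds twice its threshold at $t_0$.

Suppose that $t_2$ is the first time at which one of the four functions reaches its threshold. Let $t_1<t_2$ be the last time at which this function equals twice its threshold. On $[t_1,t_2]$ we have $Z\ge\epsilon z$, and there are four cases.
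\begin{itemize}
\item If the function is $\rho_E$, then $\rho_E'\ge\epsilon(qz-2\zeta)\ge0$.
\item If it is $\rho_I$, then $\rho_I'\ge\epsilon(\zeta-2\gamma c)=0$.
\item If it is $P_I$, then $P_I\le2K_1\rho_I$, and $P_I'\ge0$ by the choice of $K_2$.
\item If it is $P_E$, then $P_E\le2K_2\rho_E$, and \eqref{eq:r} gives $P_E(t_2)-P_E(t_1)\ge-\epsilon z>-\epsilon K_2$.
\end{itemize}
In no case can the function fall from twice its threshold to its threshold. Hence $\rho_I>\epsilon c$ for all $t\ge t_0$.
\end{proof}

\subsection{General selective functions}

\begin{theorem}\label{thm:fail}
Let $\alpha>0$ and assume that \eqref{eq:R} fails. Then $\swc(\nu)=0$ for all $\beta,\zeta,\gamma,x_T,\nu>0$, all $\bar m\ge x_T$ and all positive initial masses.
\end{theorem}

\begin{proof}
We rescale so that $x_T=1$ and fix $\eta\in(0,1)$. We construct a conservative evolution with $\rho_S(\infty)<\eta$, in which a few agents have $L\gg1$ contacts during short periodic episodes.

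\emph{Step 1: constants.} Let $N$ be given by Lemma \ref{lem:pers} for
\[
q=2^{-4-3\alpha}\beta\eta,\qquad\omega(K)=1+\nu^{-1}\max_{[0,K]}S^2 .
\]
For $L>1$ set
\[
g=\nu^{-1}\min_{[1/4,3/4]}(-h)>0,\qquad\Gamma=g+\frac{h(L)}{\nu L},\qquad\phi=\frac N{qL^p}.
\]
Since \eqref{eq:R} fails, we can fix $L$ such that $\phi<1$ and $\phi\Gamma\le\min\{1,g/2\}$. Next fix $\ell>0$ with $\Gamma\ell\le1/16$ and $qL^p\ell\le1$. Let $\xi(t)$ be $\ell$-periodic, equal to $1$ on $[0,\phi\ell)$ and to $0$ on $[\phi\ell,\ell)$. Then $0\le\int_0^t(\xi-\phi)\le\ell$. So $r=qL^p\xi$ satisfies \eqref{eq:r}, and
\begin{equation}\label{eq:drift}
\int_{t_1}^{t_2}(g-\Gamma\xi)\,dt\ge\frac g2(t_2-t_1)-\frac1{16}.
\end{equation}

\emph{Step 2: the evolution.} Let $\chi$ be continuous and nondecreasing, with $\chi=0$ on $[0,1/2]$ and $\chi=1$ on $[5/8,\infty)$. Put $\xi_S=\chi(m_S)\xi/2$, $\xi_E=0$, $\xi_I=\xi/2$ and
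\[
f_J=\rho_J\Big[(1-\xi_J)\delta_{m_J}+\xi_J\Big(\frac{m_J}L\delta_L+\Big(1-\frac{m_J}L\Big)\delta_0\Big)\Big].
\]
This measure has mass $\rho_J$ and mean $m_J$. With $\Pi_J=-\nu^{-1}\av h_J$, system \eqref{eq:bal} becomes a system of ordinary differential equations. Its right-hand side is continuous on each interval where $\xi$ is constant, and we take a solution with $m_J(0)=1$. As $h(0)\le0$,
\begin{align}
\Pi_J&\ge(g-\Gamma\xi)\rho_J &&\text{if }1/4\le m_J\le3/4,\label{eq:Pi1}\\
\Pi_J&\ge-(\omega(K)-1+\Gamma\xi_J)M_J &&\text{if }m_J\le K.\label{eq:Pi2}
\end{align}
We bound the means by \eqref{eq:means} and \eqref{eq:cov}. They stay below $L$ because $h(L)>0$. Since $h(1/2)<0$, we get first $m_S\ge1/2$ and then $m_E\ge1/2$. Now \eqref{eq:Pi1} and \eqref{eq:drift} give $m_I\ge1/4$. The masses stay positive because $\theta\le\beta L^\alpha$. The solution is therefore global and defines a conservative evolution.

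\emph{Step 3: persistence.} Suppose that $\rho_S(\infty)\ge\eta$. Then $\theta\av{x^{1+\alpha}}_S/\rho_S\le-L\rho_S'/\eta$ is integrable. By \eqref{eq:Pi1} and \eqref{eq:drift}, on every sufficiently late interval $[t_1,t_2]$ where $m_S\le3/4$,
\[
m_S(t_2)-m_S(t_1)\ge\frac g2(t_2-t_1)-\frac18 .
\]
Hence $m_S\ge3/4$ at arbitrarily late times, and $m_S\ge5/8$ for all large $t$. For such $t$ we have $\xi_S=\xi/2$, and therefore
\[
\av{x^\alpha}_S\ge2^{-1-\alpha}\eta,\qquad\av{x^{1+\alpha}}_S\ge\tfrac14\eta\,\xi L^\alpha .
\]
Let $P_E=M_E$ and $P_I=M_I\exp\big(\Gamma\int_0^t(\xi-\phi)\big)$, so that $M_I\le P_I\le2M_I$. Using $m_I\ge1/4$ and $p-\alpha=(\alpha-1)_+$, we find
\[
\theta\ge\frac\beta2\rho_I\big(m_I^\alpha+\xi m_IL^{\alpha-1}\big)\ge4^{-1-\alpha}\beta Z\max\{1,\xi L^{p-\alpha}\}.
\]
Thus $\theta\av{x^\alpha}_S\ge qZ$ and $\theta\av{x^{1+\alpha}}_S\ge rZ$. By \eqref{eq:Pi2} and $\phi\Gamma\le1$, all the assumptions of Lemma \ref{lem:pers} hold for large $t$. Its conclusion contradicts $\rho_I\to0$.
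\end{proof}

\subsection{The Fokker--Planck model with fat tails}

We now show that the same failure occurs for the operator \eqref{eq:Q}. In this subsection
\begin{equation}\label{eq:case}
\alpha=1,\qquad\delta=-1,\qquad\mu=\lambda\sigma^2,\qquad S^2(x)=x^a,\quad 0\le a\le1 .
\end{equation}
The generator of the controlled contact dynamics is
\[
\LL_J\varphi=\frac{\sigma^2}{2\tau}\big[\lambda(m_J-x)\varphi'+x^2\varphi''\big]-\frac1\nu h\varphi' .
\]
A \emph{weak solution} of \eqref{eq:kin} is a family of nonzero nonnegative measures on $(0,\infty)$, with second moments locally bounded in time, such that
\begin{align*}
\av\varphi_S'&=-\theta\av{x\varphi}_S+\av{\LL_S\varphi}_S,\\
\av\varphi_E'&=\theta\av{x\varphi}_S-\zeta\av\varphi_E+\av{\LL_E\varphi}_E,\\
\av\varphi_I'&=\zeta\av\varphi_E-\gamma\av\varphi_I+\av{\LL_I\varphi}_I
\end{align*}
in integrated form, for all $\varphi\in C^1([0,\infty))\cap C^2((0,\infty))$ with $\varphi'$ and $x\varphi''$ bounded. Weak solutions are conservative evolutions. We first check that they exist.

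\begin{proposition}
Under \eqref{eq:case}, there is a global weak solution for all initial measures on $(0,\infty)$ with positive masses and finite third moments.
\end{proposition}

\begin{proof}
Let $\Lambda(t)>0$ be continuous. On successive time intervals of length $1/n$, construct a process $(X_t,J_t)$ with the given initial law and
\[
dX=\Big[\frac\mu{2\tau}(m_J^n(t)-X)-\frac{h(X)}\nu\Big]dt+\frac\sigma{\sqrt\tau}X\,dB_t .
\]
The label jumps along $S\to E\to I\to R$ at rates $\theta^n(t)X$, $\zeta$, $\gamma$, and the process is stopped in $R$. Here $m_J^n(t)$ and $\theta^n(t)$ are the values of $m_J$ and $\beta M_I$ at time $(t-1/n)_+$, truncated at $\Lambda(t)$.

On $[0,T]$ the drift is locally Lipschitz in $x>0$ and lies between $-C(x+x^2)$ and $C(1+x)$. It\^o's formula bounds $\mathbb E X_t^3$ and gives $\mathbb E[X_t^{-1}\mid X_0]\le C(1+X_0^{-1})$, uniformly in $n$. So the laws are tight in $(0,\infty)$, their second moments are uniformly integrable, and the functions $\av\varphi_J$ are equi-Lipschitz. Moreover $\rho_E\ge\rho_E^0e^{-\zeta t}$ and $\rho_I\ge\rho_I^0e^{-\gamma t}$, while $\rho_S$ is bounded below by Jensen's inequality in the Feynman--Kac formula. A subsequence therefore converges to a global weak solution of the system with truncated coefficients.

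Truncation lowers the drift, and $h\ge x-C$. Hence $\Pi_J\le(C\rho_J-M_J)/\nu$ for the limit. It follows that $m_S$ and $M_S+M_E+M_I$ are bounded, and that $m_J,\theta\le C'e^{(\zeta+\gamma)t}$ with $C'$ independent of $\Lambda$. For $\Lambda(t)=2C'e^{(\zeta+\gamma)t}$ the truncation is never active.
\end{proof}

\begin{theorem}[Almost total infection]\label{thm:FP}
Assume \eqref{eq:case} with $0\le a<1$, and fix $\lambda_0\in(a,1]$ and $\beta,\zeta,\gamma,\sigma,x_T,\nu>0$. For every $\eta\in(0,1)$ there is $\epsilon>0$ such that, if
\[
\lambda_0\le\lambda\le1+\epsilon,\qquad0<\tau\le\epsilon,
\]
then every weak solution satisfies $\rho_S(\infty)<\eta$. The number $\epsilon$ does not depend on the initial data.
\end{theorem}

\begin{proof}
We replace the conserved observable $x$ with a bounded one that depends on $\tau$, in the spirit of the perturbed test function method \cite{Evans}.

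\emph{Step 1: constants.} Fix $\bar a\in(a,\lambda_0)$. Let $\iota=1$ if $a=0$ and $\iota=0$ otherwise. With $c_0=x_T/(4\nu)$ and a suitable $c_1>0$,
\begin{equation}\label{eq:hbound}
h(x)/\nu\le c_1x^{1+\bar a}-c_0(x+\iota),\qquad x>0 .
\end{equation}
Indeed, $h/\nu+c_0(x+\iota)\le0$ for $x\le\min\{1,x_T/2\}$, and it is $O(x^{1+\bar a})$ elsewhere. Set
\[
c_2=\sigma^2(\lambda_0-\bar a)/8,\qquad A=c_1/c_2,\qquad c_3=3\sigma^2A ,
\]
and choose $m_0\in(0,1/2]$ with $c_3(2m_0)^{\bar a}\le c_0/4$. Let $N$ be given by Lemma \ref{lem:pers} for $q=\beta\eta m_0$ and $\omega(K)=c_3K^{\bar a}$. Below we impose finitely many smallness conditions on $\epsilon\le1$. None of them involves the solution.

\emph{Step 2: a modified first moment.} Define
\[
\psi(x)=\int_0^xe^{-\tau Ay^{\bar a}}dy,\qquad j=1-\psi',\qquad P_J=\av\psi_J,\qquad\pi_J=P_J/\rho_J\in(0,m_J].
\]
The function $\psi$ is bounded, and $\psi(x)\ge\frac13\min\{x,(\tau A)^{-1/\bar a}\}$. Since $j$ is increasing and $ve^{-v}\le1-e^{-v}\le\min\{v,1\}$,
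\begin{equation}\label{eq:j}
xj'\le\bar aj,\qquad\tau Ax^{\bar a}\psi'\le j,\qquad x-\psi\le xj,\qquad j\le3\tau A\psi^{\bar a}.
\end{equation}
We use $\av{m_J-x}_J=0$, then \eqref{eq:hbound} and the first two inequalities in \eqref{eq:j}. As $\lambda\le2$, this gives
\[
\tau\av{\LL_J\psi}_J\ge\Big(\frac{\sigma^2}2(\lambda-\bar a)-\frac{c_1}A-\tau c_0\Big)\av{xj}_J-\sigma^2m_J\av j_J+\tau c_0\big(M_J+\iota\av{1-j}_J\big).
\]
The first coefficient is at least $2c_2$ if $\tau c_0\le c_2$. By \eqref{eq:j} and Jensen's inequality, $\av{xj}_J\ge\rho_J(m_J-\pi_J)$ and $\av j_J\le3\tau A\rho_J\pi_J^{\bar a}$. We require $c_3\tau N^{\bar a}\le c_2$ and $3\tau AN^{\bar a}\le1/2$. Splitting $m_J=(m_J-\pi_J)+\pi_J$, we conclude that
\begin{equation}\label{eq:key}
\frac{\av{\LL_J\psi}_J}{\rho_J}\ge\frac{c_2}\tau(m_J-\pi_J)+c_0\pi_J+\frac{c_0\iota}2-c_3\pi_J^{1+\bar a}\qquad\text{whenever }\pi_J\le N .
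\end{equation}

\emph{Step 3: the mean of the susceptibles.} From now on suppose that $\rho_S(\infty)\ge\eta$. We claim that $m_S\ge\pi_S\ge m_0$ for large $t$. The weak formulation gives
\[
\pi_S'\ge\av{\LL_S\psi}_S/\rho_S-\|\psi\|_\infty\theta m_S .
\]
If $a=0$, then \eqref{eq:key} yields $\pi_S'\ge c_0/2-\|\psi\|_\infty\theta m_S$ where $\pi_S\le2m_0$. The claim follows because $\theta m_S=-\rho_S'/\rho_S$ is integrable.

If $a>0$, then for every $B>0$ there is $C_B$ with $h/\nu\ge Bx-C_B$. Hence $M_S+M_E+M_I$ is bounded, and $M_I'\le\zeta M_E-BM_I+C_B\rho_I$. As $\rho_I\to0$ and $B$ is arbitrary, $\theta=\beta M_I\to0$. For large $t$ we thus have $\|\psi\|_\infty\theta\le\min\{c_2/\tau,c_0/2\}$. Then \eqref{eq:key} yields $\pi_S'\ge c_0\pi_S/4$ where $\pi_S\le2m_0$, and the claim follows again.

\emph{Step 4: the tail of the susceptibles.} We prove that $r=\beta\av{x\psi}_S$ satisfies \eqref{eq:r} for large times. Choose $n$ with $q(\lambda_0m_0n-1)\ge6N$. Since $\int^\infty dx/x$ diverges, there are $L>n$ and a smooth nonincreasing function $\chi$ with
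\[
\chi=n\ \text{ on }[0,n],\qquad\chi=0\ \text{ on }[L,\infty),\qquad-x\chi'\le1 .
\]
The bounded function $\Phi(x)=\int_0^xy\chi(y)\,dy$ does not depend on $\tau$ or $\lambda$, and
\[
\tau\LL_S\Phi=\frac{\sigma^2}2\big[\lambda m_Sx\chi+(1-\lambda)x^2\chi+x^3\chi'\big]-\frac\tau\nu hx\chi .
\]
We take $\epsilon$ so small that $(\lambda-1)n\le1$, $\tau|h|\chi/\nu\le\sigma^2/2$ and $2\psi\ge\min\{x,L\}$. When $m_S\ge m_0$ we obtain
\[
\tau\LL_S\Phi\ge\frac{\sigma^2}2x\big[\lambda_0m_0\chi-4\psi-1\big]\ge\frac{\sigma^2}2x\big[\lambda_0m_0n-1-6\psi\big].
\]
For the last inequality, note that $\chi=n$ for $x\le n$, while $2\psi\ge n\ge\lambda_0m_0n$ for $x\ge n$. On the other hand,
\[
\int_{t_1}^{t_2}\av{\LL_S\Phi}_S\,dt=\big[\av\Phi_S\big]_{t_1}^{t_2}+\int_{t_1}^{t_2}\theta\av{x\Phi}_S\,dt\le\|\Phi\|_\infty\rho_S(t_1)\le\|\Phi\|_\infty .
\]
For large times $\beta M_S\ge q$, and therefore
\[
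\int_{t_1}^{t_2}r\,dt\ge N(t_2-t_1)-\frac{\beta\tau\|\Phi\|_\infty}{3\sigma^2}.
\]
For small $\epsilon$ this implies \eqref{eq:r}.

\emph{Step 5: persistence.} Here $Z=P_I$ and $\theta\ge\beta Z$. For large $t$ we have $\theta M_S\ge qZ$ and $\theta\av{x\psi}_S\ge rZ$. By \eqref{eq:key}, $\av{\LL_J\psi}_J\ge-\omega(K)P_J$ where $\pi_J\le K\le N$. Lemma \ref{lem:pers} now contradicts $\rho_I\to0$.
\end{proof}

\begin{remark}
In Theorem \ref{thm:FP} both $\RR(x_T)$ and $i_0$ may be arbitrarily small. The range of $\lambda$ includes equilibria with finite variance, namely those with $1<\lambda\le1+\epsilon$. Moreover, for $0<a<1$ the control multiplies the equilibrium by a factor whose logarithm is asymptotic to $-2\tau x^a/(a\sigma^2\nu)$, so that all its moments are finite. Making the tail slim is therefore not enough for robustness.
\end{remark}

\section{Characterization of the robust controls}\label{sec:main}

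We say that a control $(S,x_T,\nu)$ \emph{guarantees containment} if there is a constant $C$ such that $n_0-\swc(\nu)\le Ci_0$ for all positive initial masses. We denote by $h^c$ the convex envelope of $h$ on $[0,\infty)$.

\begin{theorem}[Sharp selectivity threshold]\label{thm:main}
Let $\alpha,\beta,\zeta,\gamma,\bar m>0$, and let $S$ be continuous on $[0,\infty)$ and positive on $(0,\infty)$. There exist $x_T\in(0,\bar m]$ and $\nu>0$ such that $(S,x_T,\nu)$ guarantees containment if and only if \eqref{eq:R} holds. More precisely, the following statements hold for every $x_T\in(0,\bar m]$.
\begin{enumerate}[(i)]
\item If \eqref{eq:R} fails, then $\swc(\nu)=0$ for every $\nu>0$.
\item If \eqref{eq:R} holds, there are $x_*,C,\nu_0>0$, independent of the initial masses, such that
\[
s\big(\RR(x_*)+C\nu\big)\le\swc(\nu)\le s\big(\RR(x_T)\big)\qquad\text{for }\nu\le\nu_0 .
\]
The number $x_*$ depends only on $S,\alpha,x_T$, and it can be chosen so that $x_*\to0$ as $x_T\to0$. If $S^2(x)/x^p$ is nondecreasing, one can take $x_*=x_T$.
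\item Let $\alpha=1$, assume \eqref{eq:R}, and let $\bar x$ be the largest zero of $h^c$. If $\bar m\ge\bar x$, then
\[
\lim_{\nu\to0}\swc(\nu)=s(\beta\bar x^2/\gamma).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Statement (i) is Theorem \ref{thm:fail}. The equivalence follows from (i), (ii) and \eqref{eq:sub}, by choosing $x_T$ and then $\nu$ so that $\RR(x_*)+C\nu<1$.

\emph{Proof of (ii).} The upper bound is given by the homogeneous evolution. By \eqref{eq:R} there is $A>0$ with $x^{1+p}\le Ah(x)$ for large $x$. Hence, for some $x_1\ge x_T$,
\begin{equation}\label{eq:minor}
x^{1+p}\le x_1^{1+p}+Ah(x),\qquad x\ge0 .
\end{equation}
Any prescribed $x_1>0$ is allowed once $x_T$ is small enough. Indeed, for $x_T\le x_1/4$ and $x\ge x_1/2$ we have $h(x)\ge xS^2(x)/2\ge x^{1+p}/A$, with $A$ independent of $x_T$. For $x<x_1/2$ we have $Ah(x)\ge-Ax_T\max_{[0,x_1]}S^2$, and this lower bound tends to $0$ with $x_T$.

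If $\alpha>1$, then $1+p=2\alpha$. The lower bound follows from Proposition \ref{prop:super} with $x_*=x_1$ and from \eqref{eq:KM}.

If $\alpha\le1$, let $x_*>x_T$ be any point with $h^c(x_*)>0$. By \eqref{eq:minor}, $x_*=2x_1$ is such a point. Since $h^c(x_T)\le0$, a supporting line of $h^c$ at $x_*$ has a slope $B>0$. Together with \eqref{eq:minor} this gives, for some $c,C'>0$,
\[
h(x)\ge h^c(x_*)+B(x-x_*),\qquad h(x)\ge c\big((x/x_*)^\alpha-1\big)(x-x_*)-C' .
\]
We take a convex combination in which the second inequality has a weight so small that the constant term is nonnegative. We get $k_1,\kappa_1>0$ with
\[
h(x)\ge\big[k_1+\kappa_1\big((x/x_*)^\alpha-1\big)\big](x-x_*).
\]
Since $h(0)\le0$, necessarily $k_1\ge\kappa_1$. For small $\nu$, Theorem \ref{thm:comp} applies with $k=k_1/\nu$ and $\kappa=\kappa_1/\nu$. Both $i_0$ and $\rho_R(T)-\rho_R(0)$ are at most $n_0-\rho_S(T)$, so \eqref{eq:KM} gives the lower bound.

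If $S^2(x)/x^p$ is nondecreasing, then with $c=S^2(x_T)/x_T^p$ we have
\[
h(x)\ge cx^p(x-x_T)\ge\frac c{1+p}\big(x^{1+p}-x_T^{1+p}\big).
\]
So Theorem \ref{thm:comp} (for $\alpha\le1$) or Proposition \ref{prop:super} (for $\alpha>1$) applies with $x_*=x_T$.

\emph{Proof of (iii).} The convex function $h^c$ is negative at $x_T/2$, nonpositive at $x_T$ and tends to $+\infty$. So $\bar x\ge x_T$, and $h^c$ is negative on $[x_T/2,\bar x)$ and positive on $(\bar x,\infty)$. The proof of (ii) works for every $x_*>\bar x$, and it gives $\liminf_{\nu\to0}\swc(\nu)\ge s(\RR(\bar x))$.

Conversely, let $x_T/2<x_0<\bar x$. As $h^c(x_0)<0$, there is a finitely supported probability measure $G$ with mean $x_0$ and $\int h\,dG<0$. Let $f_J/\rho_J$ be the image of $G$ under $x\mapsto m_Jx/x_0$. With $\Pi_J=-\nu^{-1}\av h_J$, \eqref{eq:bal} becomes a system of ordinary differential equations with continuous right-hand side. We take a solution with $m_J(0)=x_0$.

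Since $h\ge x-C$, the quantities $m_S$, $M_S+M_E+M_I$ and $\theta$ are bounded uniformly in $t$ and $\nu$. For small $\nu$, at $m_S=x_0$ we therefore have
\[
m_S'=-\theta\operatorname{Var}(G)-\nu^{-1}\int h\,dG>0 .
\]
Thus $m_S\ge x_0$ at all times. By \eqref{eq:means} and \eqref{eq:cov}, the same holds for $m_E$ and then for $m_I$. These bounds show that the solution is global, and $-\rho_S'/\rho_S\ge\beta x_0^2\rho_I$. Integrating over $[0,\infty)$ we get $\rho_S(\infty)\le s(\RR(x_0))$. We conclude by letting $\nu\to0$ and then $x_0\to\bar x$.
\end{proof}

\section*{Conclusion}

For the kinetic SEIR model with contact function $\beta(xy)^\alpha$, we have determined which selective functions can guarantee containment against all contact dynamics that conserve mass and mean. When \eqref{eq:R} holds and the penalization is small, the final size is bounded by that of a classical homogeneous model. For $\alpha\le1$, under the explicit conditions of Corollary \ref{cor:exact}, the homogeneous population is exactly the worst case. When \eqref{eq:R} fails, neither a lower target nor a smaller penalization gives any guarantee.

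The results concern the drift $S^2(x)(x_T-x)/\nu$, which also raises the contacts of agents below the target, and the proofs in Section \ref{sec:failure} use this feature. We have not compared the costs of different controls. We have also not determined the largest $\nu$ for which Corollary \ref{cor:exact} holds, nor the limit of $\swc(\nu)$ under \eqref{eq:R} for general $S$ when $\alpha\ne1$.

\end{document}
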